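# On the Equivalence of SHAP Explanations and Expectations: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP explanations score each feature of a prediction by averaging its contribution over all orderings of the features. The main theorem of Van den Broeck, Lykov, Schleich, and Suciu states that, for any model and independent features, computing these scores is polynomial-time equivalent to computing expectations of the model. Earlier proofs recover the score from an auxiliary polynomial. We prove the theorem at full strength by counting. If the features are allowed to tie in the ordering, their ranks become independent, and the sum of contributions can be read off from expectations of the model. One inclusion–exclusion then removes the ties. The result is a closed formula for the score, proved directly from the definition, with no interpolation, integration, or linear algebra.

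## 1 Introduction

Feature-attribution methods explain a prediction by dividing credit among the input features. SHAP (Lundberg and Lee 2017) does so with the Shapley value (Shapley 1953), an average over all $n!$ orderings of the features. Van den Broeck et al. (2021) determined when this average is tractable for independent features: exactly when the expectation of the model is tractable. They single out this equivalence as their main technical result, and it underlies their classification of tractable and intractable model classes.

Their proof first projects the features onto binary domains, a step corrected in a later erratum (Van den Broeck et al. 2024). It then groups coalitions by size and recovers the group totals from a Vandermonde system. Barceló, Cominetti, and Morgado (2025) give the simplest written proof that we know. They remove the projection, but keep the generating function and the linear system. Interpolation also drives the related reductions of Kara, Olteanu, and Suciu (2023) and Karmakar et al. (2024).

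A second route starts from Owen (1972), who writes the Shapley value as the integral of a polynomial. Recent algorithms evaluate this integral by quadrature (Mohammadi et al. 2026) or by interpolation (Heidari and Rabusseau 2026). This route also gives a short proof of the equivalence, which we treat as known.

In this paper we show that the polynomial is unnecessary. Our proof has two steps.

1. We let the features take arbitrary ranks, with ties allowed. Inclusion–exclusion expresses the sum over permutations through sums over such rankings. This is the device behind Ryser's (1963) formula for the permanent.

2. We observe that these sums are sums of expectations. Once one rank is fixed, the other features come earlier independently of each other, so the data distribution stays fully factorized. The resulting mixture distributions are those of Van den Broeck et al., in the form used by Barceló, Cominetti, and Morgado (2025, Theorem 5).

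Our contribution is the combination of the two steps, which we have not seen elsewhere. Both are proved in full below.

## 2 Background and Problem Statement

There are $n\ge 1$ features $X_1,\dots,X_n$ with arbitrary finite domains, and $\mathcal X$ is the product of these domains. We fix a function $F:\mathcal X\to\mathbb R$ and an instance $\mathbf e\in\mathcal X$ to be explained. As in the original theorem, $F$ can be evaluated in polynomial time, and all input probabilities are rational. We write $[n]=\{1,\dots,n\}$.

### 2.1 SHAP Explanations

A data distribution $\Pr$ is *fully factorized* if $\Pr(\mathbf x)=\prod_j p_j(x_j)$. The *value* of a set $S\subseteq[n]$ is the conditional expectation $v(S)=\mathbf E[F\mid \mathbf X_S=\mathbf e_S]$. By independence, conditioning fixes the features in $S$ and does not affect the others:

$$
v(S)=\mathbf E_{\mathbf x\sim\Pr}\big[F(\mathbf e_S,\mathbf x_{[n]\setminus S})\big]. \tag{1}
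$$

If the condition has probability zero, we take Equation 1 as the definition. Appendix A covers the other common convention.

The *contribution* of $X_i$ to a set $S\not\ni i$ is $c(i,S)=v(S\cup\{i\})-v(S)$. A *ranking* is a vector $r\in[n]^n$, which gives feature $j$ the rank $r_j$. We write

$$
r^{<i}=\{j : r_j<r_i\}
$$

for the features ranked strictly before $X_i$. A *permutation* is a ranking that uses all $n$ ranks.

**Definition 1 (SHAP Score).** The score of feature $X_i$ is

$$
\mathrm{Shap}(X_i)=\frac1{n!}\sum_{r\text{ a permutation}}c(i,r^{<i}).
$$

### 2.2 Computational Problems

Let $\mathtt{IND}_n$ be the class of fully-factorized distributions on $n$ features, and let $\mathtt{IND}=\bigcup_n\mathtt{IND}_n$.

**Definition 2 (Computational Problems).** Let $\mathtt F$ be a class of functions. Both problems below take a function $F\in\mathtt F$ and a distribution $\Pr\in\mathtt{IND}$ as input.

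- $\texttt{F-SHAP}(\mathtt F,\mathtt{IND})$ asks for $\mathrm{Shap}(X_1),\dots,\mathrm{Shap}(X_n)$.
- $\mathtt E(\mathtt F)$ asks for $\mathbf E_{\Pr}[F]$.

We write $\mathtt A\equiv^P\mathtt B$ if each problem can be solved in polynomial time with an oracle for the other.

## 3 SHAP over Fully-Factorized Distributions

We state the equivalence and prove it, and then compare the proof with the earlier ones.

### 3.1 Equivalence to Computing Expectations

**Theorem 1** (Van den Broeck et al. 2021)**.** *Every function $F:\mathcal X\to\mathbb R$ satisfies*

$$
\texttt{F-SHAP}(\{F\},\mathtt{IND}_n)\equiv^P\mathtt E(\{F\}).
$$

Both reductions are uniform in $F$ and $n$, and they query the oracle only on $F$ itself. Hence $\texttt{F-SHAP}(\mathtt F,\mathtt{IND})\equiv^P\mathtt E(\mathtt F)$ for every class $\mathtt F$, with no closure assumption on the class.

One direction is standard. Along any permutation, the contributions of the $n$ features telescope to $v([n])-v(\emptyset)$. Therefore

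$$
\mathbf E[F]=F(\mathbf e)-\sum_{i=1}^n\mathrm{Shap}(X_i).
$$

It remains to compute the scores from expectations.

### 3.2 Proof of Theorem 1

Fix a feature $X_i$, and let $\delta_j$ be the point mass at $e_j$. For $t\in[0,1]$, let $\Pr_t$ be the fully-factorized distribution in which $X_i$ has marginal $p_i$ and every other $X_j$ has marginal $t\,\delta_j+(1-t)\,p_j$. Let $\Pr_t^+$ be the same distribution, except that $X_i$ has marginal $\delta_i$. Two oracle calls give

$$
D(t)=\mathbf E_{\Pr_t^+}[F]-\mathbf E_{\Pr_t}[F].
$$

We will show that

$$
\boxed{\;\mathrm{Shap}(X_i)=\frac1{n!}\sum_{m=1}^{n}(-1)^{n-m}\binom nm\, m^{n-1}\sum_{k=0}^{m-1}D\!\left(\frac km\right).\;} \tag{2}
$$

This formula is the whole reduction. It makes $n(n+1)$ oracle calls, on distributions of polynomial size, and adds the answers with explicit coefficients of $O(n\log n)$ bits.

To prove it, for $T\subseteq[n]$ let

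$$
W(T)=\sum_{r\in T^n}c(i,r^{<i})
$$

be the total contribution of $X_i$ over all rankings with ranks in $T$, ties included.

**Claim 1.** $\displaystyle n!\cdot\mathrm{Shap}(X_i)=\sum_{T\subseteq[n]}(-1)^{n-|T|}\,W(T)$.

**Claim 2.** If $|T|=m\ge1$, then $\displaystyle W(T)=m^{n-1}\sum_{k=0}^{m-1}D(k/m)$.

Since $W(\emptyset)=0$ and there are $\binom nm$ sets of size $m$, the two claims give Equation 2.

*Proof of Claim 1.* A ranking whose set of ranks is $R$ occurs in $W(T)$ exactly when $R\subseteq T$. Its coefficient on the right-hand side is therefore

$$
\sum_{R\subseteq T\subseteq[n]}(-1)^{n-|T|}=(1-1)^{n-|R|}.
$$

This is $1$ if the ranking is a permutation and $0$ otherwise. ∎

*Proof of Claim 2.* Fix $r_i\in T$, and let $k$ be the number of smaller elements of $T$. Draw the other $n-1$ ranks independently and uniformly from $T$, and independently draw $\mathbf x\sim\Pr$. Overwrite $x_j$ with $e_j$ whenever $r_j<r_i$. Each coordinate $j\ne i$ is overwritten independently with probability $k/m$, so the resulting instance has distribution $\Pr_{k/m}$.

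By Equation 1, the average of $v(r^{<i})$ is thus $\mathbf E_{\Pr_{k/m}}[F]$. Overwriting $x_i$ as well shows that the average of $v(r^{<i}\cup\{i\})$ is $\mathbf E_{\Pr^+_{k/m}}[F]$. Hence the $m^{n-1}$ rankings with this value of $r_i$ contribute $m^{n-1}D(k/m)$ to $W(T)$. As $r_i$ ranges over $T$, the number $k$ ranges over $0,\dots,m-1$. ∎

This proves Theorem 1.

**Example.** For $n=3$, Equation 2 reads

$$
\mathrm{Shap}(X_i)=\tfrac32D(\tfrac13)-2D(\tfrac12)+\tfrac32D(\tfrac23).
$$

Take $F=X_1\wedge X_2\wedge X_3$ on uniform bits and $\mathbf e=(1,1,1)$. Then $D(t)=(1+t)^2/8$, and the formula gives $7/24$. This is one third of $F(\mathbf e)-\mathbf E[F]=7/8$, as symmetry requires.

### 3.3 Comparison with Earlier Proofs

All the proofs query mixtures of $p_j$ and $\delta_j$, and all must verify an identity for them, as we do in Claim 2. They differ in what else they need.

| Proof | Further ingredients |
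|---|---|
| Van den Broeck et al. | Projection onto binary features; coalition-size formula for the score; generating function; solution of a Vandermonde system |
| Barceló, Cominetti, and Morgado | Coalition-size formula for the score; generating function; solution of a Vandermonde system |
| Via Owen's formula | Integral formula for the score; degree bound for the integrand; interpolation or an exact quadrature rule |
| This paper | The identity $(1-1)^d=0$ for $d\ge1$ |

The earlier proofs first rewrite Definition 1, then introduce a polynomial, and finally show that its values determine the score and allow it to be computed exactly in polynomial time. Claim 1 replaces all three stages, and the running time can be read off Equation 2.

The price is the number of oracle calls. We use $n(n+1)$ per feature, where Barceló, Cominetti, and Morgado use $2n$. Theorem 1 asserts only a polynomial bound, so its statement is unaffected.

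In hindsight, Equation 2 has an analytic reading. Owen's formula says that $\mathrm{Shap}(X_i)=\int_0^1D(t)\,dt$. Our coefficients are the classical weights that extrapolate the left Riemann sums with $1,\dots,n$ panels to step size zero (Richardson and Gaunt 1927). We therefore claim no new quadrature rule. What the counting argument shows is that the formula needs neither the integral nor the theory of extrapolation.

## 4 Perspectives and Conclusions

We proved the equivalence of SHAP scores and fully-factorized expectations from two elementary facts: independent ranks preserve a factorized distribution, and inclusion–exclusion removes ties. The proof treats all finite domains at once. The separate hardness theorems of Van den Broeck et al., for logistic regression and for naive Bayes and empirical distributions, are not reproved here.

Equation 2 has large coefficients of alternating sign, so it is suited to exact arithmetic, and quadrature remains preferable in floating point. It would be interesting to find an equally direct counting identity with only a linear number of terms.

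## References

Barceló, P.; Cominetti, R.; and Morgado, M. 2025. When is the Computation of a Feature Attribution Method Tractable? arXiv:2501.02356.

Heidari, F.; and Rabusseau, G. 2026. TN-SHAP-G: Graph-Structured Tensor Network Surrogates for Shapley Values and Interactions. arXiv:2606.01540.

Kara, A.; Olteanu, D.; and Suciu, D. 2023. From Shapley Value to Model Counting and Back. arXiv:2306.14211.

Karmakar, P.; Monet, M.; Senellart, P.; and Bressan, S. 2024. Expected Shapley-Like Scores of Boolean Functions: Complexity and Applications to Probabilistic Databases. arXiv:2401.06493.

Lundberg, S. M.; and Lee, S.-I. 2017. A Unified Approach to Interpreting Model Predictions. In *Advances in Neural Information Processing Systems 30*.

Mohammadi, M.; Reznikov, G.; Sinitcyn, P.; Muandet, K.; and Chau, S. L. 2026. QuadraSHAP: ε-Exact Shapley Values for Product Games in Logarithmic Parallel Time. arXiv:2605.05870.

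Owen, G. 1972. Multilinear Extensions of Games. *Management Science* 18(5): P64–P79.

Richardson, L. F.; and Gaunt, J. A. 1927. The Deferred Approach to the Limit. *Philosophical Transactions of the Royal Society A* 226: 299–361.

Ryser, H. J. 1963. *Combinatorial Mathematics*. Carus Mathematical Monographs 14. Mathematical Association of America.

Shapley, L. S. 1953. A Value for n-Person Games. In *Contributions to the Theory of Games II*, 307–317. Princeton University Press.

Van den Broeck, G.; Lykov, A.; Schleich, M.; and Suciu, D. 2021. On the Tractability of SHAP Explanations. In *AAAI*. arXiv:2009.08634. Journal version: *Journal of Artificial Intelligence Research* 74 (2022): 851–886.

Van den Broeck, G.; Lykov, A.; Schleich, M.; and Suciu, D. 2024. Errata for "On the Tractability of SHAP Explanations". *Journal of Artificial Intelligence Research*.

## A Conditioning on Events of Probability Zero

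When they study empirical distributions, Van den Broeck et al. set a conditional expectation to $0$ if its condition has probability zero. Theorem 1 also holds under this convention.

Let $Z=\{j: p_j(e_j)=0\}$. Now $v(S)=0$ if $S$ meets $Z$, and Equation 1 holds otherwise. Claim 1 is valid for any set function $v$. In the proof of Claim 2, with $t=k/m<1$, the set $r^{<i}$ avoids $Z$ with probability $(1-t)^{|Z\setminus\{i\}|}$. Given this event, the features in $Z\setminus\{i\}$ are never overwritten, and the others behave as before. Equation 2 therefore holds after three changes to $D(t)$:

1. Give every $j\in Z\setminus\{i\}$ the marginal $p_j$ in both $\Pr_t$ and $\Pr_t^+$.
2. If $i\in Z$, replace the expectation under $\Pr_t^+$ by $0$.
3. Multiply the difference by $(1-t)^{|Z\setminus\{i\}|}$.

Each term still costs at most two oracle calls. In the other direction, the scores sum to $v([n])-\mathbf E[F]$, where $v([n])$ is $F(\mathbf e)$ if $Z$ is empty and $0$ otherwise.
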